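# Edge Features Cannot Be Cheaply Propagated to Nodes: Nested Wasserstein Approximations of the Fused Network Gromov-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fused Network Gromov-Wasserstein (FNGW) distance compares graphs with edge features by solving a non-convex quadratic problem. A common shortcut pushes the edge information into node features and then solves linear transport problems, often nested over several rounds. We prove an unconditional lower bound for this strategy, with arbitrary features and any ground cost of negative type. On $n$-node graphs with two edge labels, approximating FNGW within a constant factor by one Wasserstein distance requires $2^{\Omega(n)}$ atoms. With $L$ nested levels of at most $S$ atoms each, the approximation factor is $\Omega(n/(L\log(2LS))^2)$. On bounded-degree graphs, schemes of quasi-polynomial width and polylogarithmic depth are therefore no better than an isomorphism test, up to logarithmic factors. We also give lower and upper bounds when an additive error is allowed. The main tool is a nonlinear spectral gap inequality for nested Wasserstein spaces whose constant is polynomial in the depth.

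## 1 Introduction

Optimal Transport (OT) compares graphs by matching their nodes. The Gromov-Wasserstein (GW) distance [1] scores a matching through pairs of nodes, and its fused version (FGW) [2] adds node features. Yang, Labeau and d'Alché-Buc [3] introduced the FNGW distance to handle edge features as well; see [4] for a general framework. They close their paper with two goals: scaling the distance up, and propagating edge information to nodes.

These goals are linked. Once all the information sits on nodes, the quadratic matching problem becomes a linear one. Wasserstein Weisfeiler-Lehman kernels [5] and Wasserstein graph embeddings [6] follow this route. The Weisfeiler-Lehman (WL) distance [7] goes further and uses the value of one transport problem as the cost of the next. Could sufficiently good features, or sufficiently many rounds, make such a method equivalent to FNGW?

Known obstructions mostly restrict how the features are computed. Cai, Fürer and Immerman [8] built graphs that the WL hierarchy cannot separate, and such graphs can be far apart in edit distance [9, 10, 11]. Node and edge message passing have been separated under memory constraints [12]. These results do not apply to features that determine the graph.

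Metric geometry offers obstructions that ignore computation. Khot and Naor [13] showed that quotients of the cube by codes embed badly in $L_1$. A single transport problem with $\ell_1$ cost admits hashing with polylogarithmic loss [14, 15]. For nested transport, however, any loss that multiplies across levels becomes exponential in the depth. We show that the losses can be made to add.

**Summary of contributions:**

- We prove a trade-off between the accuracy, width and depth of every nested Wasserstein approximation of FNGW (Theorem 2.6). The features may be arbitrary functions of the whole graph, in any dimension.
- We prove a dimension-free spectral gap inequality for nested Wasserstein spaces of any depth, with arbitrary weights (Theorem 3.2).
- We complement the lower bound with explicit schemes (Proposition 2.9).

**Notations:** We write $[n]=\{1,\dots,n\}$. For a metric space $(Z,d)$, $\mathcal P(Z)$ is the set of finitely supported probability measures, $\Pi(\rho,\rho')$ is the set of couplings, and
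$$W(\rho,\rho')^2=\min_{\pi\in\Pi(\rho,\rho')}\int d^2\,\mathrm d\pi .$$
The function $W$ is a metric, and $W^2$ is jointly convex under mixtures. An independent copy of a random variable $X$ is denoted $X'$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Propagation Schemes for the Fused Network Gromov-Wasserstein Distance

We first recall the distance, in the quadratic setting used in [3]. We then define propagation schemes and state our bounds. All proofs are in Appendix A.

**Definition 2.1 (FNGW Distance [3]).** A graph $g=(F,A,E,\boldsymbol p)$ has Euclidean node features $F(i)$, a real structure matrix $A$, Euclidean edge features $E(i,k)$ and node weights $\boldsymbol p$. Fix $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta\le1$, and set
$$\omega(i,k)=\big(\sqrt{1-\alpha-\beta}\,F(i),\ \sqrt\beta\,A(i,k),\ \sqrt\alpha\,E(i,k)\big).$$
Then
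$$\mathrm{FNGW}(g,\tilde g)=\min_{\pi\in\Pi(\boldsymbol p,\tilde{\boldsymbol p})}\ \sum_{i,j,k,l}\|\omega(i,k)-\tilde\omega(j,l)\|^2\,\pi_{ij}\pi_{kl}.$$

**Definition 2.2 (Nested Measures).** Let $\mathcal W_0$ be a Hilbert space, and let $\mathcal W_{L+1}=\mathcal P(\mathcal W_L)$ with the metric $W$. The *levels* of $\mu\in\mathcal W_L$ are the measures $\mu^{(\ell)}\in\mathcal P(\mathcal W_{L-\ell})$, $1\le\ell\le L$, given by
$$\mu^{(1)}=\mu,\qquad \mu^{(\ell+1)}=\int z\,\mathrm d\mu^{(\ell)}(z).$$
The *width* of $\mu$ is the largest number of atoms of a level.

**Definition 2.3 (Propagation Scheme).** A scheme of depth $L\ge1$ and width $S$ is any map $g\mapsto\mu_g\in\mathcal W_L$ whose values have width at most $S$. It is *$(D,\varepsilon)$-faithful* on a class of graphs if, for all $g,\tilde g$ in the class,
$$\mathrm{FNGW}(g,\tilde g)-\varepsilon\ \le\ W(\mu_g,\mu_{\tilde g})^2\ \le\ D\cdot\mathrm{FNGW}(g,\tilde g).$$

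Evaluating such a scheme on two graphs takes at most $LS^2$ linear transport problems, each of size at most $S\times S$.

**Remark 2.4 (Other Costs).** The definition covers every ground cost of negative type, that is, of the form $\|\phi(z)-\phi(z')\|^2$ for a Hilbert-valued $\phi$. Euclidean, $\ell_1$ and Hamming distances are of this form. Nested $1$-Wasserstein distances over them are therefore instances of $W^2$.

**Example 2.5.** A vector embedding or a positive definite graph kernel has $L=S=1$. Transport between node embeddings, as in [5], has $L=1$ and $S\le n$. Describing each node by the distribution of its incident edge features gives $L=2$ and $S\le n^2$. The WL distance [7] with $k$ rounds and Euclidean labels has $L=k+1$ and $S\le n$.

Fix any rule that assigns node features $F$ and a structure matrix $A$ to a simple graph, and that commutes with renumbering the nodes. For instance, $F$ may consist of WL labels and $A$ may be the adjacency matrix. Let $\mathcal B_n$ be the following class of graphs with uniform weights. Take a simple graph on $[n]$, called the *skeleton*, and apply the rule. Then choose any symmetric $E\in\{0,1\}^{n\times n}$ that vanishes off the edges of the skeleton. Put
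$$\Lambda=\log(2LS),\qquad \Gamma(L,S)=\Lambda+(L-1)^2\Lambda^2 .$$

**Theorem 2.6 (Price of Propagation).** *Let $n_\varepsilon=\min\{n,\alpha/\varepsilon\}$, with $n_0=n$, and assume $n_\varepsilon\ge C$. Every scheme of depth $L$ and width $S$ that is $(D,\varepsilon)$-faithful on $\mathcal B_n$ satisfies*
$$D\cdot\Gamma(L,S)\ \ge\ c\,n_\varepsilon\log^2(2n/n_\varepsilon).$$
*This already holds on a subclass whose graphs share a single skeleton, of maximum degree at most $Cn/n_\varepsilon$.*

**Corollary 2.7.** *Consider a $(D,0)$-faithful scheme on $\mathcal B_n$, with $n\ge C$.*

- *If $L=1$, then $S\ge\frac12\exp(cn/D)$.*
- *At any depth, $L\log(2LS)\ge c\sqrt{n/D}$.*
- *In particular, if $L\log(2S)=n^{o(1)}$, then $D\ge n^{1-o(1)}$.*

**Remark 2.8.** The hard graphs differ only in their edge labels, so FGW vanishes between them. Taking $\alpha=1$ and reading $E$ as an adjacency matrix gives the same theorem for GW between unlabeled graphs. By Lemma A.1, Corollary 2.7 also holds for the graph edit distance.

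Large schemes can be faithful, as the next statement shows.

**Proposition 2.9 (Faithful Schemes).** *Let $n\ge2$.*

*(a) On $n$-node graphs with uniform weights, there is a $(9,0)$-faithful scheme of depth $1$ and width $n!$.*

*(b) Consider graphs with at most $n$ nodes whose features $\omega$ lie in a fixed set of diameter $1$. For every $L\ge2$, there is a scheme of depth $L$ and width $n^L$ such that*
$$W(\mu_g,\mu_{\tilde g})\ \le\ \sqrt{\mathrm{FNGW}(g,\tilde g)}\ \le\ W(\mu_g,\mu_{\tilde g})+3\sqrt{(\log n)/L}.$$
*After scaling by $\sqrt2$, it is $(2,\,18(\log n)/L)$-faithful.*

Part (a) combines the standard representation of an orbit by its uniform measure with a rounding argument of Pikhurko [16]. Part (b) draws on the sampling idea of Arora, Frieze and Kaplan [17] and on correlation rounding [18].

**Remark 2.10 (Sharpness).** Take $\alpha=1$.

- On bounded-degree graphs of $\mathcal B_n$, the nonzero values of FNGW lie between $c/n^2$ and $O(1/n)$, by Lemma A.1. Sending the isomorphism classes of $E$ to orthogonal vectors of equal length thus achieves $D=O(n)$. The exponent in $D\ge n^{1-o(1)}$ is optimal on this class.
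- At depth one with $D=9$ and $\varepsilon=0$, the least possible $\log S$ lies between $cn$ and $n\log n$.
- For $D=2$ and $1/n\le\varepsilon\le c$, the least possible $L\log(2LS)$ lies between $c(\varepsilon^{-1}\log n)^{1/4}$ and $C(\varepsilon^{-1}\log n)^3$.

## 3 Separating the Two Geometries with Expanders

Theorem 2.6 rests on two facts. A rapidly mixing walk with short steps cannot spread far among nested measures. Among edge-labeled graphs, it can.

**Definition 3.1 (Expanding Pair).** An exchangeable pair $(X,Y)$ with values in a finite set is *expanding* if $\operatorname{Var}h(X)\le\mathbb E\,(h(X)-h(Y))^2$ for every real function $h$.

### 3.1 Expanders among Nested Measures

**Theorem 3.2 (Spectral Gap Inequality).** *Let $(X,Y)$ be expanding, and let each $\mu_x\in\mathcal W_L$ have width at most $S$. Then*
$$\mathbb E\,W(\mu_X,\mu_{X'})^2\ \le\ C\,\Gamma(L,S)\ \mathbb E\,W(\mu_X,\mu_Y)^2 .$$

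The proof works from the innermost level outwards. At each level, we replace the atoms of all the $\mu_x$ by one small common dictionary. Transport plans lift the walk to the atoms, and the lifted walk contains large expanding pieces. Each piece supplies one dictionary element.

Once a level has been replaced, the atoms of the next level are probability vectors of small dimension, whatever the depth below them. This is why the errors add instead of multiplying.

Several ingredients have precedents. Approximating atoms by a small common set appears in [15] for a single $\ell_1$ transport problem. Running a chain for logarithmic time to overcome a polynomial distortion follows Naor's treatment of normed spaces [19]. Markov type is lifted to Wasserstein spaces in [20]. Our localization lemma is a weighted spectral relative of expander decompositions such as [21].

### 3.2 Expanders among Edge-Labeled Graphs

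**Proposition 3.3.** *For all integers $C\le r\le cn$, there are an expanding pair $(X,Y)$ and graphs $g_x\in\mathcal B_n$ such that*
$$\mathbb E\,\mathrm{FNGW}(g_X,g_{X'})\ge\frac{c\alpha}{r},\qquad \mathrm{FNGW}(g_X,g_Y)\le\frac{C\alpha}{r^2\log^2(n/r)}\ \ \text{almost surely}.$$
*The graphs $g_x$ share one skeleton, of maximum degree at most $Cn/r$.*

The construction realizes a Khot-Naor quotient [13] through gadgets in the style of [8], using an expander code [22]. Related code-based gadgets appear in [9, 11].

## 4 Conclusion

In the worst case, the quadratic matching in FNGW cannot be replaced by a small and shallow hierarchy of linear transport problems, however expressive the features are. The obstruction is geometric and needs no complexity assumption.

Some questions remain open. At a fixed depth $L\ge2$ with $D=9$ and $\varepsilon=0$, we only place the optimal $\log S$ between the orders $\sqrt n$ and $n\log n$. For $\varepsilon=0$, our bound gives nothing once the depth exceeds $\sqrt n$. The constants are very large, and the theorem does not exclude faithful propagation on restricted classes such as small molecules.

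## A Technical Proofs

Section A.1 deduces the main theorem from Section 3. Section A.2 treats the upper bounds. Sections A.3 and A.4 prove the two statements on expanders.

### A.1 Proof of Theorem 2.6: Price of Propagation

Apply Proposition 3.3 with $r=\lfloor c'n_\varepsilon\rfloor$, where $c'\le1/2$ is a small universal constant. Since $\varepsilon\le\alpha/n_\varepsilon$, we can choose $c'$ so that $\varepsilon$ is at most half of the lower bound in that proposition. Faithfulness and Theorem 3.2 then give
$$\frac{c\alpha}{r}\le\mathbb E\,W(\mu_{g_X},\mu_{g_{X'}})^2\le C\,\Gamma(L,S)\,\mathbb E\,W(\mu_{g_X},\mu_{g_Y})^2\le\frac{C\,\Gamma(L,S)\,D\,\alpha}{r^2\log^2(n/r)} .$$
Rearranging proves the theorem. Corollary 2.7 follows from $\Gamma(1,S)=\log(2S)$ and $\Gamma(L,S)\le2L^2\Lambda^2$. ∎

### A.2 Proof of Proposition 2.9: Faithful Schemes

For two $n$-node graphs with uniform weights, put
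$$\mathrm{Perm}(g,\tilde g)=\min_\sigma\ n^{-2}\sum_{i,k}\|\omega(i,k)-\tilde\omega(\sigma i,\sigma k)\|^2,$$
where $\sigma$ ranges over the permutations of $[n]$.

**Lemma A.1 (Rounding, after [16]).** $\mathrm{FNGW}\le\mathrm{Perm}\le9\,\mathrm{FNGW}$.

*Proof.* Permutations define couplings, which gives the first inequality. Let $\pi$ be an optimal coupling. By Birkhoff's theorem, there are independent random permutations $\sigma_1,\sigma_2,\sigma_3$ with $\mathbb P(\sigma_t i=j)=n\pi_{ij}$. With $i'=\sigma_3^{-1}\sigma_1i$, consider the path
$$\omega(i,k)\ \to\ \tilde\omega(\sigma_1i,\sigma_2k)=\tilde\omega(\sigma_3i',\sigma_2k)\ \to\ \omega(i',k)\ \to\ \tilde\omega(\sigma_3i',\sigma_1k)=\tilde\omega(\sigma_1i,\sigma_1k).$$
Each step involves two independent permutations, and $i\mapsto i'$ is a bijection. So the mean square of each step, over $i$, $k$ and the permutations, equals $\mathrm{FNGW}(g,\tilde g)$. Minkowski's inequality concludes. ∎

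*Proof of (a).* Let $\mu_g$ be the law of $n^{-1}(\omega(\sigma i,\sigma k))_{i,k}$ for a uniform permutation $\sigma$. Every atom of $\mu_g$ is at squared distance at least $\mathrm{Perm}(g,\tilde g)$ from every atom of $\mu_{\tilde g}$. Pairing $\sigma$ with $\sigma^*\sigma$, for an optimal $\sigma^*$, attains this value. Lemma A.1 now applies. ∎

*Proof of (b).* Draw nodes $I_1,\dots,I_L$ independently from $\boldsymbol p$. Define
$$z_L=L^{-1}(\omega(I_s,I_t))_{s\ne t},\qquad z_\ell=\mathrm{Law}(z_{\ell+1}\mid I_1,\dots,I_\ell),\qquad \mu_g=z_0 .$$
The width is at most $n^L$.

Call a process $U_t=(I_t,J_t)$ *sequential* if $\pi_t=\mathrm{Law}(U_t\mid U_{<t})$ always lies in $\Pi(\boldsymbol p,\tilde{\boldsymbol p})$. Every coupling of two image measures comes from a coupling of the original measures. Backward induction therefore gives
$$W(\mu_g,\mu_{\tilde g})^2=\min_{\text{sequential}}\ \frac2{L^2}\sum_{s<t}\mathbb E\,\kappa(U_s,U_t),$$
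where $\kappa\in[0,1]$ is the symmetrization of $((i,j),(k,l))\mapsto\|\omega(i,k)-\tilde\omega(j,l)\|^2$. Independent draws from an optimal FNGW coupling show that $W^2\le\mathrm{FNGW}$.

Conversely, take an optimal sequential process, and extend $\kappa$ bilinearly to measures. The random plan $L^{-1}\sum_t\pi_t$ is a coupling, so
$$\mathrm{FNGW}\le\frac1L+\frac2{L^2}\sum_{s<t}\mathbb E\,\kappa(\pi_s,\pi_t).$$
For $s<t$, let $P$ be the law of $(U_{<s},U_s,U_t)$. Let $P'$ be the law obtained by making $U_s$ and $U_t$ conditionally independent given $U_{<s}$. Since $\mathrm{Law}(U_t\mid U_{<s})=\mathbb E[\pi_t\mid U_{<s}]$, we have $\mathbb E\,\kappa(\pi_s,\pi_t)=\mathbb E_{P'}\kappa$. Moreover,
$$\sqrt{\mathbb E_{P'}\kappa}-\sqrt{\mathbb E_P\kappa}\le\|\sqrt P-\sqrt{P'}\|_2\le\sqrt{\mathrm{KL}(P\|P')}=\sqrt{\mathrm I(U_s;U_t\mid U_{<s})},$$
where $\mathrm I$ is mutual information. By the chain rule and the independence of $I_t$ from the past,
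$$\sum_{s<t}\mathrm I(U_s;U_t\mid U_{<s})=\mathrm I(U_{<t};J_t\mid I_t)\le\log n\qquad\text{for each }t .$$
Minkowski's inequality yields $\sqrt{\mathrm{FNGW}}\le W+\sqrt{1/L}+\sqrt{2(\log n)/L}\le W+3\sqrt{(\log n)/L}$. ∎

### A.3 Proof of Theorem 3.2: Spectral Gap Inequality

A *weighted chain* is a finite set $\Omega$ with a fully supported probability $\nu$ and a symmetric function $Q:\Omega^2\to\mathbb R_+$. The *energy* of a map $f$ from $\Omega$ to a metric space is
$$\mathcal D(f)=\tfrac12\sum_{a,b}Q(a,b)\,d(f(a),f(b))^2 .$$
Norms of functions are taken in $L^2(\nu)$. The chain *has gap $\gamma>0$* if $\gamma\operatorname{Var}_\nu h\le\mathcal D(h)$ for all real $h$. An expanding pair defines a weighted chain with gap $1/2$, in which $Q$ is the joint law.

Let $(a_t)_{t\ge0}$ be the stationary process with jump rates $Q(a,b)/\nu(a)$, and let $T_t$ be its semigroup. If the chain has gap $\gamma$, then $T_t$ contracts centered functions by the factor $e^{-\gamma t}$.

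Given $\rho:\Omega\to\mathcal P(Z)$, choose optimal couplings $\pi_{ab}\in\Pi(\rho_a,\rho_b)$ with $\pi_{ba}=\pi_{ab}^{\mathsf T}$. The *lift* of the chain is the weighted chain on the pairs $(a,z)$ with $z\in\operatorname{supp}\rho_a$. Its probability is $\nu(a)\rho_a(z)$ and its weights are $Q(a,b)\pi_{ab}(z,z')$. On the lift, the map $(a,z)\mapsto z$ has energy $\mathcal D(\rho)$.

We divide the proof into four lemmas.

**Lemma A.2 (Markov Type, after [20]).** *For every weighted chain and every $f:\Omega\to\mathcal W_k$,*
$$\mathbb E\,d(f(a_0),f(a_t))^2\le2t\,\mathcal D(f).$$

*Proof.* For $k=0$, diagonalize the generator and use $1-e^{-\lambda t}\le\lambda t$.

For $k\ge1$, consider the process $(a_t,z_t)$ of the lift by $f$. Its first coordinate is the original process. At each jump $a\to b$, the second coordinate moves according to $\pi_{ab}$. Conditionally on the path of the first coordinate, $(z_0,z_t)$ is therefore a coupling of $f(a_0)$ and $f(a_t)$. Apply the induction hypothesis to $(a,z)\mapsto z$. ∎

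Let $K\ge1$. We call $\chi:Z\to\mathbb R_+$ *$K$-admissible* if it is $2$-Lipschitz and has the following property. For every weighted chain with gap $\gamma$ and every $f:\Omega\to Z$, there is $z^*\in Z$ with
$$\|d(f,z^*)\|\le\|\chi\circ f\|+\sqrt{K\,\mathcal D(f)/\gamma}.$$
On $\mathcal W_0$, the zero function is $1$-admissible: take $z^*=\mathbb E f$.

**Lemma A.3 (Centers from a Dictionary).** *Let $\mathcal C\subset\mathcal W_k$ have $M\ge1$ points, and let $0<\delta\le1$. For $\rho\in\mathcal W_{k+1}$, put*
$$\chi_{\mathcal C}(\rho)=\Big(\int d(z,\mathcal C)^2\,\mathrm d\rho(z)\Big)^{1/2}.$$
*Then $(1+\delta)\chi_{\mathcal C}$ is $64\log(8M/\delta)$-admissible on $\mathcal W_{k+1}$.*

*Proof.* The function $\chi_{\mathcal C}$ is the $W$-distance to $\mathcal P(\mathcal C)$, so it is $1$-Lipschitz.

Take a minimum spanning tree of $\mathcal C$. Deleting a tree edge $e$, of length $l_e$, leaves two sides; call one of them $\mathcal C_e$. Put $\Theta_e(\rho)=l_e^2\,\rho(\mathcal C_e)$. For $\rho,\rho'\in\mathcal P(\mathcal C)$,
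$$\max_e|\Theta_e(\rho)-\Theta_e(\rho')|\ \le\ W(\rho,\rho')^2\ \le\ M\sum_e|\Theta_e(\rho)-\Theta_e(\rho')| .\tag{1}$$
The left inequality holds because points on opposite sides of $e$ are at distance at least $l_e$. For the right one, the sum is the optimal transport cost for the tree metric with edge lengths $l_e^2$. By Cauchy-Schwarz, $d^2$ is at most $M$ times that metric.

Now let $f:\Omega\to\mathcal W_{k+1}$. Let $\rho^*$ minimize $\|W(f,\rho)\|$ over $\rho\in\mathcal P(\mathcal C)$, and put $u=W(f,\rho^*)$ and $R=\|u\|$. On $\{u>2R\}$ we have $u\le2(u-\mathbb Eu)$. Hence
$$\|u\mathbf 1_{u>2R}\|\le2\sqrt{\mathcal D(f)/\gamma}.$$
If $u(a)\le2R$, let $\tilde f(a)$ be a nearest point to $f(a)$ in $\mathcal P(\mathcal C)$. Otherwise let $\tilde f(a)=\rho^*$. Then
$$W(\tilde f,\rho^*)\le4R,\qquad \|W(f,\tilde f)\|\le\|\chi_{\mathcal C}\circ f\|+2\sqrt{\mathcal D(f)/\gamma}.$$

Consider the mixtures $T_t\tilde f$ and $\mathbb E\tilde f$, which lie in $\mathcal P(\mathcal C)$. Convexity of $W^2$ and Lemma A.2 give
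$$\|W(f,T_t\tilde f)\|\le\big(\mathbb E\,W(f(a_0),\tilde f(a_t))^2\big)^{1/2}\le\sqrt{2t\,\mathcal D(f)}+\|W(f,\tilde f)\| .$$
By the left side of (1), each $\Theta_e\circ\tilde f$ has standard deviation at most $16R^2$. Since $\Theta_e$ is linear, the right side gives
$$\|W(T_t\tilde f,\mathbb E\tilde f)\|^2\le16M^2e^{-\gamma t}R^2 .$$
Choose $t=\frac2\gamma\log(8M/\delta)$. Minimality of $R$ yields
$$R\le\|W(f,\mathbb E\tilde f)\|\le\|\chi_{\mathcal C}\circ f\|+4\sqrt{\log(8M/\delta)\,\mathcal D(f)/\gamma}+\tfrac\delta2R .$$
The claim follows from $(1-\delta/2)^{-1}\le1+\delta\le2$. ∎

For the next two lemmas, fix an expanding pair $(X,Y)$ and measures $\rho_x\in\mathcal P(Z)$ with at most $S$ atoms each. Let $(\Omega,\nu,Q)$ denote the lift. For $G\subset\Omega$, put
$$\operatorname{vol}(G)=\sum_{(x,z)\in G}\mathbb P(X=x),$$
so that $\operatorname{vol}(\Omega)\le S$. Every real function $\psi$ on $\Omega$ satisfies
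$$\|\psi\mathbf 1_G\|\le\sqrt{\operatorname{vol}(G)}\,\|\psi\|+\sqrt{2\mathcal D(\psi)} .\tag{2}$$
To see this, let $\bar\psi(x)=\|\psi(x,\cdot)\|_{L^2(\rho_x)}$. The triangle inequality in $L^2(\pi_{xy})$ shows that $\bar\psi$ has energy at most $\mathcal D(\psi)$. Thus $\operatorname{Var}\bar\psi(X)\le2\mathcal D(\psi)$, while $\mathbb E\bar\psi(X)\le\|\psi\|$. The projection of $G$ on the first coordinate has probability at most $\operatorname{vol}(G)$. Splitting $\bar\psi$ on this projection into its mean and its centered part gives (2).

**Lemma A.4 (Localization).** *Let $V\ge0$ on $\Omega$, and put $\mathcal Q(\psi)=\mathcal D(\psi)+\int V\psi^2\,\mathrm d\nu$. Suppose that $\psi_0\ne0$ satisfies $\mathcal Q(\psi_0)\le\|\psi_0\|^2/64$. Then there is $\psi\ge0$, supported in $\operatorname{supp}\psi_0$, with $\|\psi\|=1$ and $\mathcal Q(\psi)\le1/32$, such that the weighted chain*
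$$\nu'=\psi^2\nu,\qquad Q'(a,b)=\psi(a)\psi(b)Q(a,b)$$
*on $\operatorname{supp}\psi$ has gap $\gamma_S=1/(64\log_2(4S))$.*

*Proof.* For nonempty $U\subset\Omega$, let $\lambda_1(U)\le\lambda_2(U)$ be the two smallest eigenvalues of $\mathcal Q$ on functions vanishing outside $U$. Set $\lambda_2(U)=\infty$ if $|U|=1$. Since $\mathcal Q(|\psi|)\le\mathcal Q(\psi)$, there is a nonnegative first eigenfunction.

We claim that, if $|U|\ge2$, then $U$ contains two disjoint nonempty sets on which $\lambda_1$ is at most $\lambda_2(U)$. Take a second eigenfunction $h$ orthogonal to a nonnegative first one.

- If $h$ has constant sign, the two eigenfunctions have disjoint supports, and these supports work.
- Otherwise, use the supports of $h_+$ and $h_-$. Indeed $\mathcal Q(h_+)\le\mathcal Q(h,h_+)=\lambda_2(U)\|h_+\|^2$, and likewise for $h_-$.

Start from $U_0=\operatorname{supp}\psi_0$. As long as $\lambda_2(U_i)<\lambda_1(U_i)+\gamma_S$, let $U_{i+1}$ be whichever of the two sets has smaller volume. Then
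$$\lambda_1(U_i)\le\tfrac1{64}+i\gamma_S,\qquad\operatorname{vol}(U_i)\le2^{-i}S .$$
By (2), $\lambda_1(U)\le1/32$ forces $\operatorname{vol}(U)\ge9/16$. So the procedure stops before step $\lceil\log_2(2S)\rceil$. It stops at a set $U$ with $\lambda_1(U)\le1/32$ and $\lambda_2(U)\ge\lambda_1(U)+\gamma_S$.

Let $\psi$ be a normalized nonnegative first eigenfunction on $U$. Testing its eigenvalue equation against $\psi h^2$ gives, for every real $h$,
$$\mathcal Q(\psi h)-\lambda_1(U)\|\psi h\|^2=\tfrac12\sum_{a,b}Q(a,b)\psi(a)\psi(b)\,(h(a)-h(b))^2 .$$
If $h$ is centered under $\nu'$, then $\psi h$ is orthogonal to $\psi$. The left side is then at least $\gamma_S\|\psi h\|^2=\gamma_S\operatorname{Var}_{\nu'}h$. ∎

**Lemma A.5 (A Common Dictionary).** *Let $\chi$ be $K$-admissible on $Z$, let $0<\tau\le1/2$, and put $R^2=\mathbb E\,W(\rho_X,\rho_{X'})^2$. There is a nonempty $\mathcal C\subset Z$ with $|\mathcal C|\le CS\log(1/\tau)$ such that, with norms in $L^2(\mathbb E\rho_X)$,*
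$$\|d(\cdot,\mathcal C)\|\le\|\chi\|+\tau R+C\sqrt{K\log(2S)\,\mathcal D(\rho)} .$$

*Proof.* We view functions on $Z$ as functions on $\Omega$ through $f(x,z)=z$. For a finite nonempty $\mathcal C\subset Z$, define the excess
$$\zeta=(d(\cdot,\mathcal C)-\chi)_+ .$$
It is $3$-Lipschitz, and it can only decrease when $\mathcal C$ grows. Put $\kappa=1152K/\gamma_S$ and $\eta=10^{-4}$.

*Claim.* If $\|\zeta\|^2>10^3(108+3\kappa)\mathcal D(\rho)$, then adding one suitable point to $\mathcal C$ multiplies $\|\zeta\|^2$ by at most $1-\eta/(4S)$.

The lemma follows from the claim. Choose $o$ with $\mathbb E\,W(\rho_X,\rho_o)^2\le R^2$ and start from $\mathcal C=\operatorname{supp}\rho_o$, for which $\|\zeta\|\le R$. After $O(S\log(1/\tau))$ additions, either $\|\zeta\|\le\tau R$ or the hypothesis of the claim fails. Since $d(\cdot,\mathcal C)\le\chi+\zeta$ and $\kappa\le CK\log(2S)$, the bound follows. We prove the claim in four steps.

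*Step 1: discard light atoms.* Call $(x,z)$ *heavy* if $\rho_x(z)\zeta(z)^2\ge\eta\|\zeta\|^2/S$. Let $\tilde\zeta$ equal $\zeta$ at heavy points and $0$ elsewhere. Then $\|\zeta-\tilde\zeta\|^2\le\eta\|\zeta\|^2$. Here $Q$ is a probability with marginals $\nu$, so $\mathcal D(h)\le2\|h\|^2$ for all real $h$. Therefore
$$\mathcal D(\tilde\zeta)\le18\,\mathcal D(\rho)+4\eta\|\zeta\|^2 .$$

*Step 2: select a scale.* For $j\in\mathbb Z$, let $h_j(s)$ be the distance from $s$ to $\mathbb R\setminus(2^{j-1},2^{j+2})$. These functions are $1$-Lipschitz. For $s\ge0$, at most three of the values $h_j(s)$ are nonzero, each is at most $s$, and one is at least $s/2$.

Define the local energy
$$\theta(a)=\frac1{2\nu(a)}\sum_bQ(a,b)\,d(f(a),f(b))^2,$$
whose mean is $\mathcal D(\rho)$. Set $V=\kappa\theta/\zeta^2$ where $\zeta>0$, and $V=0$ elsewhere. Then
$$\sum_j\mathcal Q(h_j\circ\tilde\zeta)\le6\,\mathcal D(\tilde\zeta)+3\kappa\,\mathcal D(\rho)\le(10^{-3}+24\eta)\|\zeta\|^2,\qquad\sum_j\|h_j\circ\tilde\zeta\|^2\ge\frac{1-\eta}4\|\zeta\|^2 .$$
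The ratio of these bounds is below $1/64$. So some $\psi_0=h_j\circ\tilde\zeta$ satisfies the hypothesis of Lemma A.4. Let $\psi,\nu',Q'$ be given by that lemma, and put $s=2^{j-1}$. Every point of $\operatorname{supp}\psi$ is heavy and satisfies $s<\zeta<8s$.

*Step 3: find a center.* Write $\mathcal D'$ for the energy of the new chain. Since $2\psi(a)\psi(b)\le\psi(a)^2+\psi(b)^2$,
$$\mathcal D'(f)\le\int\theta\,\mathrm d\nu'\le\frac{64s^2}\kappa\int V\,\mathrm d\nu'\le\frac{2s^2}\kappa .$$
Put $\sigma^2=\mathcal D'(f)/\gamma_S$. By the choice of $\kappa$, we have $6\sqrt K\sigma\le s/4$. Admissibility gives $z^*\in Z$ with
$$\|d(\cdot,z^*)\|_{L^2(\nu')}\le\|\chi\|_{L^2(\nu')}+\sqrt K\sigma .$$
Let $\xi=d(\cdot,z^*)-\chi$. Under $\nu'$, the gap bounds the standard deviations of $\chi$ and $\xi$ by $2\sigma$ and $3\sigma$. Hence
$$\mathbb E_{\nu'}\xi\le\|\chi\|_{L^2(\nu')}-\mathbb E_{\nu'}\chi+\sqrt K\sigma\le3\sqrt K\sigma,\qquad\|\xi_+\|_{L^2(\nu')}\le6\sqrt K\sigma\le s/4 .$$

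*Step 4: measure the gain.* By Markov's inequality, the set $G=\{\psi>0,\ \xi\le s/2\}$ has $\nu'(G)\ge3/4$. Inequality (2) gives
$$\operatorname{vol}(G)\ge\big(\tfrac{\sqrt3}2-\tfrac14\big)^2>\tfrac13 .$$
Adding $z^*$ to $\mathcal C$ at least halves $\zeta$ on $G$. Since the points of $G$ are heavy, $\|\zeta\|^2$ drops by at least
$$\tfrac34\int_G\zeta^2\,\mathrm d\nu\ \ge\ \tfrac34\operatorname{vol}(G)\,\frac{\eta\|\zeta\|^2}S\ \ge\ \frac{\eta\|\zeta\|^2}{4S}.$$
This proves the claim. ∎

*Proof of Theorem 3.2.* Put $R^2=\mathbb E\,W(\mu_X,\mu_{X'})^2$ and $\mathcal D=\frac12\mathbb E\,W(\mu_X,\mu_Y)^2$. Joint convexity gives
$$W(\mu_x^{(\ell+1)},\mu_y^{(\ell+1)})\le W(\mu_x^{(\ell)},\mu_y^{(\ell)})\le W(\mu_x,\mu_y).$$
So each map $x\mapsto\mu_x^{(\ell)}$ has energy at most $\mathcal D$, and its mean squared distance on independent pairs is at most $R^2$.

For $\ell=L,\dots,1$, apply Lemma A.5 to $\rho_x=\mu_x^{(\ell)}$ with $\tau=1/(20L)$ and the admissible function specified below. This produces $\mathcal C_\ell\subset\mathcal W_{L-\ell}$ of size at most $CS\log(20L)$. Let $\epsilon_\ell$ be the norm of $d(\cdot,\mathcal C_\ell)$ in $L^2(\mathbb E\mu_X^{(\ell)})$.

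For $\ell=L$, use $\chi=0$ and $K=1$. This gives
$$\epsilon_L\le\tau R+C\sqrt{\Lambda\mathcal D}.$$
For $\ell<L$, use $\chi=(1+1/L)\chi_{\mathcal C_{\ell+1}}$, which is $C\Lambda$-admissible by Lemma A.3. By the definition of the levels, its norm is $(1+1/L)\epsilon_{\ell+1}$. Thus
$$\epsilon_\ell\le(1+1/L)\,\epsilon_{\ell+1}+\tau R+C\Lambda\sqrt{\mathcal D}.$$
Finally, apply Lemma A.3 to $\mathcal C_1$, with the chain of $(X,Y)$ itself. It gives $\mu^*\in\mathcal W_L$ with
$$\|W(\mu_X,\mu^*)\|\le(1+1/L)\,\epsilon_1+C\sqrt{\Lambda\mathcal D}.$$
Since $(1+1/L)^L\le3$, these bounds combine to
$$R\le2\|W(\mu_X,\mu^*)\|\le\tfrac3{10}R+C\big(\sqrt\Lambda+(L-1)\Lambda\big)\sqrt{\mathcal D}.$$
Absorbing the first term on the right and squaring proves the theorem. ∎

### A.4 Proof of Proposition 3.3: An Expander of Edge-Labeled Graphs

**The base graph.** Fix $\Delta_0=10^7$. By Friedman's theorem [23], for every sufficiently large $r$ there is a simple $\Delta_0$-regular graph on $r$ vertices whose second adjacency eigenvalue is at most $2\sqrt{\Delta_0-1}+1\le\Delta_0/1000$.

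Let $s$ be the largest integer with $2sr\,2^{s\Delta_0/40}\le n$. Since $r\le cn$, we have $s\ge1$. Maximality gives $s\ge c\log(n/r)$.

Replace each vertex by $s$ copies and each edge by a complete bipartite graph. The resulting graph $B$ has $v=sr$ vertices, degree $\Delta=s\Delta_0$, and $m=v\Delta/2\ge cr\log^2(n/r)$ edges. Its second eigenvalue is at most $\Delta/1000$. For every vertex set $T$, the numbers $e(T)$ of inner edges and $e(T,T^c)$ of outgoing edges therefore satisfy
$$2e(T)\le\frac{\Delta|T|^2}v+\frac{\Delta|T|}{1000},\qquad e(T,T^c)\ge\frac{\Delta\,|T|\,|T^c|}{2v}.\tag{3}$$

**The code.** Put $k=\Delta/40$, and let $H_2$ be the binary entropy. Among $\Delta$ independent uniform vectors of $\mathbb F_2^k$, the expected number of nonempty zero-sum subfamilies of size at most $\Delta/500$ is at most $2^{H_2(1/500)\Delta-k}<1$. Fix a family with no such subfamily.

At each vertex $u$ of $B$, assign these vectors bijectively to the incident edges, and write $b_{u,e}$ for the vector of $e$. For $a=(a_u)_u\in(\mathbb F_2^k)^v$, define $\partial a\in\mathbb F_2^m$ by
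$$(\partial a)_e=\langle b_{u,e},a_u\rangle+\langle b_{w,e},a_w\rangle\qquad(e=uw).$$

**The expanding pair.** Let $X$ be uniform on $\mathbb F_2^m/\operatorname{Im}\partial$. Obtain $Y$ from $X$ by adding a uniform bit at a uniform coordinate, independently $10^6$ times. The pair is exchangeable. Its transition operator has eigenvalues $(1-|\xi|/m)^{10^6}$, indexed by $\xi\in(\operatorname{Im}\partial)^\perp$, where $|\xi|$ is the Hamming weight.

Such a $\xi$ satisfies $\sum_{e\ni u}\xi_eb_{u,e}=0$ at every vertex $u$. Suppose $\xi\ne0$, and let $T$ be the set of endpoints of its support. Each vertex of $T$ meets more than $\Delta/500$ edges of the support. By (3), $|T|\ge v/1000$, and so $|\xi|\ge2\cdot10^{-6}m$. All nontrivial eigenvalues are thus at most $e^{-2}<1/2$, and the pair is expanding.

**The graphs.** The nodes are the triples $(u,a,\iota)$, where $u$ is a vertex of $B$, $a\in\mathbb F_2^k$ and $\iota\in\{0,1\}$. By the choice of $s$, their number $n'=2v2^k$ lies between $cn$ and $n$. Add $n-n'$ isolated nodes.

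In the skeleton, join $(u,a,\iota)$ to $(w,a',\iota')$ whenever $e=uw$ is an edge of $B$. The maximum degree is $\Delta2^{k+1}\le\Delta_0n/r$. For $x\in\mathbb F_2^m$, the graph $g_x$ gives this edge the label
$$E_x=\begin{cases}x_e+\langle b_{u,e},a\rangle+\langle b_{w,e},a'\rangle \pmod 2&\text{if }\iota=\iota'=1,\\ 1&\text{otherwise.}\end{cases}$$

For $t\in(\mathbb F_2^k)^v$, the map $(u,a,\iota)\mapsto(u,a+t_u,\iota)$ is an automorphism of the skeleton. It therefore preserves $F$ and $A$, and it turns $E_x$ into $E_{x+\partial t}$. Hence $\mathrm{FNGW}(g_x,g_y)$ depends only on the cosets of $x$ and $y$. We index the graphs by cosets, choosing one representative in each.

**Dependent pairs are close.** Put $\tau=2\cdot4^k/n^2$. Then
$$m\tau=\Big(\frac{n'}n\Big)^2\frac{\Delta_0}{4r},$$
which lies between $c/r$ and $C/r$. Changing one bit of $x$ changes $4^k$ edge labels. The identity coupling gives $\mathrm{FNGW}(g_x,g_y)\le\alpha\tau|x-y|$. Therefore
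$$\mathrm{FNGW}(g_X,g_Y)\le10^6\alpha\tau\le\frac{C\alpha}{rm}\le\frac{C\alpha}{r^2\log^2(n/r)} .$$

**Independent pairs are far.** Fix $x$. Call $y\in\mathbb F_2^m$ *close* if some permutation $\sigma$ has at most $m4^k/50$ mismatches, meaning unordered pairs $\{i,j\}$ with $E_y(i,j)\ne E_x(\sigma i,\sigma j)$. We show that at most $2^{m/2}$ vectors are close.

Let $y$ be close, with permutation $\sigma$. Given $a\in(\mathbb F_2^k)^v$, call an edge $uw$ of $B$ *bad* if one of the four pairs $\{(u,a_u,\iota),(w,a_w,\iota')\}$ is a mismatch, and *good* otherwise. A uniform $a$ selects each skeleton edge with probability $4^{-k}$. We can thus fix $a$ with at most $m/50$ bad edges.

The good edges have a connected component $U$ with $|U|>0.95v$. Otherwise some union $T$ of components would satisfy $0.05v\le|T|\le0.95v$. By (3), at least $0.0475m$ edges would leave $T$, and all of them would be bad.

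The vector $y$ is determined by the following data.

1. The vector $a$ and the set of bad edges. There are at most $2^{kv+H_2(1/50)m}$ choices, and they determine $U$.
2. The images under $\sigma$ of the nodes $(u,a_u,\iota)$ with $u\in U$. The pairs with $\iota\iota'=0$ above good edges form a connected graph on these nodes. These pairs have label $1$ and are not mismatches, so $\sigma$ sends them to skeleton edges. Following a spanning tree leaves at most $n(\Delta2^{k+1})^{2v}$ choices.
3. The bits $y_e$ for the edges that are bad or not contained in $U$. There are at most $m/50+0.05v\Delta=0.12m$ such bits.

Indeed, every remaining edge $e=uw$ satisfies
$$y_e=E_x\big(\sigma(u,a_u,1),\sigma(w,a_w,1)\big)+(\partial a)_e .$$
We have $3kv=0.15m$, $H_2(1/50)<0.142$ and $\log_2n\le\log_2(4v)+2k$. Since $v>\Delta\ge10^7$, the binary logarithm of the number of close vectors is at most
$$3kv+H_2(1/50)\,m+0.12m+2v\log_2(2\Delta)+\log_2n\ \le\ m/2 .$$

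A uniform $y$ is therefore not close with probability at least $1/2$. In that case, the edge features alone give $\mathrm{Perm}(g_y,g_x)\ge\alpha m\tau/50$. By Lemma A.1,
$$\mathbb E\,\mathrm{FNGW}(g_X,g_{X'})\ge\frac{\alpha m\tau}{900}\ge\frac{c\alpha}r .$$
This completes the proof. ∎
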